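# Online Robust Regression beyond Gaussian Features: the Limits of $\ell_1$-SGD and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesme and Flammarion showed that averaged SGD on the $\ell_1$ loss solves linear regression with oblivious outliers, with a prediction error whose leading term is $\tilde O\big((\sigma^2d+R^2D^2)/(\alpha^2n)\big)$. Here $\alpha$ is the inlier proportion, $\sigma$ the inlier noise level, and $R$ and $D$ the norms of the features and of the parameter. Their features are Gaussian. For general bounded centred features, the best known bound free of dimension and conditioning decays as $n^{-1/2}$, even when $\sigma=0$.

We determine how far their result extends. Their algorithm fails: on a two-dimensional example its error is $\Omega(n^{-1/2})$ for all step sizes in $[0,1]$ and all averaging weights. No other Lipschitz loss lets SGD beat $n^{-2/3}$. Their rate, however, can be attained for every bounded centred feature distribution, in one pass and with linear memory. The algorithm uses an auxiliary regression to decide which samples may update the parameter. A matching lower bound shows that it is minimax optimal in all parameters, up to logarithmic factors.

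## 1 Introduction

An oblivious adversary corrupts the responses of a regression problem without seeing the features. Consistent estimation is then possible even when almost every response is corrupted. Pesme and Flammarion [1] showed that it suffices to average the iterates of
$$\theta_i=\theta_{i-1}+\gamma_i\,\mathrm{sgn}(y_i-\langle x_i,\theta_{i-1}\rangle)\,x_i,\qquad \theta_0=0. \tag{1}$$
Suppose that $x\sim\mathcal N(0,H)$, $\operatorname{tr}H=R^2$, $\|\theta^*\|\le D$ and $\gamma_i=D/(R\sqrt i)$. Their bound on the prediction error is
$$\tilde O\left(\frac{\sigma^2d+R^2D^2}{\alpha^2n}\right), \tag{2}$$
plus higher-order terms that vanish as $\sigma\to0$. The smallest eigenvalue $\mu$ of $H$ does not appear in (2).

Gaussianity is presented in [1] as a technical simplification. Norman, Weinberger and Levy [2] replaced it by boundedness and centring, but obtained either a $1/\sqrt n$ rate or a $1/(\mu^2n)$ rate. This leaves a basic question:

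> *Does the rate (2) belong to the oblivious model, or only to Gaussian features?*

We show that it belongs to the model, but that SGD on a robust loss does not attain it.

**a)** Without Gaussian features, recursion (1) can have error $\Omega(n^{-1/2})$ in dimension two with negligible inlier noise (Theorem 1). Other Lipschitz losses, momentum, adaptive step sizes and ridge-penalised Huber regression all have worst-case error $\Omega(n^{-2/3})$ (Proposition 2).

**b)** No estimator improves on the term $R^2D^2/(\alpha^2n)$, even when the inliers are noiseless (Theorem 3).

**c)** A one-pass algorithm, *gated SGD*, attains (2) for all bounded centred features, with no remainder depending on $\mu$ (Theorem 4). It uses $O(d)$ operations per sample and $O(d+\ln n)$ memory. This is our main result. To our knowledge the rate was not known for any estimator, efficient or not.

Section 2 sets up the problem and Section 3 states the lower bounds. Section 4 gives the algorithm and its guarantee, whose proof is outlined in Section 5. Complete proofs are in the appendices.

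### 1.1 Related work

**Oblivious outliers with regular designs.** After early work on Gaussian features [3, 4], d'Orsi, Novikov and Steurer [5] proved that Huber regression has error $O(\sigma^2d/(\alpha^2n))$ for Gaussian and well-spread designs once $n\gtrsim d/\alpha^2$. They noted that noise of width $\sigma/\alpha$ gives a matching lower bound. Diakonikolas et al. [6] used outliers on a lattice to prove statistical query lower bounds with noiseless inliers. Theorem 3 uses both kinds of noise. Compton and Schramm [7] combine clipped residuals across scales, for well-conditioned sub-Gaussian features and symmetric unimodal errors. These design assumptions exclude the main difficulty here, which is an error carried by a small fraction of the features.

**General feature distributions.** The closest work is [2]. With $R=1$, it proves that projected Huber SGD has prediction error $O\big((D+\sigma)D/(\alpha\sqrt n)\big)$. With other step sizes it obtains squared parameter error $O\big((D+\sigma)^2/(\alpha^2\mu^2n)\big)$. Diakonikolas et al. [8] bound the mean absolute error in generalised linear models using polynomially many samples. Chen et al. [9] treat a minority of adversarial responses at random locations, where an error proportional to $\sigma$ persists in their guarantee. They also use rare features to defeat convex losses, an idea that our examples share.

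**Stochastic approximation.** Without noise or outliers, least-squares SGD has error $O(R^2D^2/n)$ [10]. Our subroutine is the constant-step averaged SGD of Bach and Moulines [11], and Lemma 6 adapts their analysis. Repeated least-squares fits to clipped residuals go back to Huber [12]. Our gate is a threshold at the noise level, as in Donoho and Johnstone [13]. Theorem 1 amplifies the step-size bias of SGD on non-quadratic losses, studied in [14].

## 2 Problem formulation

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$ under the following assumptions.

**(A.1) Linear model.** $y=\langle x,\theta^*\rangle+\xi$, with $\|\theta^*\|\le D$.

**(A.2) Bounded centred features.** $\mathbb E x=0$ and $\|x\|\le R$. We write $H=\mathbb E xx^\top$.

**(A.3) Oblivious noise.** $\xi$ is independent of $x$, and $\mathbb P(|\xi|\le\sigma)\ge\alpha$ for some $\sigma\ge0$ and $\alpha\in(0,1]$.

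The prediction error is $\|\hat\theta-\theta^*\|_H^2$, where $\|u\|_H^2=u^\top Hu$.

In [1], $\xi=\varepsilon+b$, with $\varepsilon\sim\mathcal N(0,\sigma^2)$ and an independent outlier $b$. The effective inlier proportion there is $1-\tilde\eta=\mathbb E\exp(-b^2/2\sigma^2)\ge\mathbb P(b=0)$. Assumption (A.3) covers this model, because
$$\mathbb P(|\xi|\le\sigma)=\mathbb E\Big[e^{-b^2/2\sigma^2}\int_{-1}^1\frac{e^{-t^2/2}}{\sqrt{2\pi}}\cosh(tb/\sigma)\,dt\Big]\ge0.68\,(1-\tilde\eta).$$

Both parts of (A.2) matter. Without centring, the parameter need not be identifiable [2]. If only $\mathbb E\|x\|^2\le R^2$ is assumed, all the variance can sit on an event of probability $1/(2n)$, and no uniform rate exists.

We denote the variance term by
$$\mathcal V=\min\Big\{\frac{\sigma^2d}{\alpha^2n},\ \frac{\sigma RD}{\alpha\sqrt n}\Big\}.$$
The letters $c,C$ denote positive universal constants that may change from line to line.

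## 3 Lower bounds

We first show that tuning cannot rescue recursion (1).

**Theorem 1.** *For every $n$ there are a centred feature distribution on $\mathbb R^2$ with $\|x\|\le2$, a unit vector $\theta^*$, and an outlier distribution with $\mathbb P(b=0)=1/8$, such that the following holds. Let $\xi=\varepsilon+b$, with $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $0\le\sigma\le1/(150n)$. For all deterministic steps $\gamma_i\in[0,1]$ and every fixed convex combination $\hat\theta$ of the iterates $\theta_0,\dots,\theta_n$ of (1),*
$$\mathbb E\|\hat\theta-\theta^*\|_H^2\ge10^{-5}\,n^{-1/2}.$$

For these parameters, (2) is $\tilde O(1/n)$. In the example, small steps move the first coordinate too slowly. Large steps make the second coordinate oscillate. The oscillation erases the signs of one group of residuals, so the outliers no longer cancel and they push the first coordinate the wrong way.

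Changing the loss does not restore the $1/n$ rate either.

**Proposition 2.** *For every $n$ there are features in dimension $2n+1$ and a parameter satisfying (A.1) and (A.2) with $R=D=1$, for which the following hold.*

*(a) Let $|\psi|\le1$, and let $\xi$ be any noise independent of $x$. Consider*
$$\hat\theta=\sum_{i=1}^n\beta_i\,\psi(y_i-\langle x_i,\theta_{i-1}\rangle)\,x_i,$$
*where $\beta_i\in\mathbb R$ and $\theta_{i-1}\in\operatorname{span}(x_1,\dots,x_{i-1})$ are arbitrary functions of the first $i-1$ samples. Then $\mathbb E\|\hat\theta-\theta^*\|_H^2\ge\mathbb E[\psi(\xi)^2]\,n^{-2/3}/32$.*

*(b) Let $\ell$ be the $\ell_1$ loss or a Huber loss, and let $\hat\theta_t$ minimise $\sum_i\ell(y_i-\langle x_i,\theta\rangle)+\|\theta\|^2/(2t)$. There is a noise with $\mathbb P(\xi=0)=1/2$ such that $\mathbb E\inf_{t>0}\|\hat\theta_t-\theta^*\|_H^2\ge cn^{-2/3}$.*

Part (a) covers unprojected SGD on any Lipschitz loss, with fixed momentum and averaging weights, and with step sizes chosen from past samples. Normalise the derivative $\psi$ of the loss so that $\sup|\psi|=1$. Corrupting half the responses can then make $\mathbb E\psi(\xi)^2\ge1/4$.

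The last bound applies to all estimators.

**Theorem 3.** *For all $n,d,\alpha,\sigma,R,D$, every estimator satisfies*
$$\sup\ \mathbb E\|\hat\theta-\theta^*\|_H^2\ge c\min\Big\{R^2D^2,\ \mathcal V+\frac{R^2D^2}{\alpha^2n}\Big\},$$
*where the supremum is over the distributions satisfying (A.1)–(A.3).*

The instance giving $R^2D^2/(\alpha^2n)$ has $\mathbb P(\xi=0)=\alpha$, and adding Gaussian noise can only make it harder. That part of the bound therefore also holds in the noise model of [1], with $\alpha=\mathbb P(b=0)$.

## 4 Gated SGD and its convergence guarantee

When the error is carried by rare features, the other samples contribute only noise to a robust gradient. The algorithm learns to skip them.

By rescaling, take $R=D=1$. Fix a sufficiently small universal constant $a>0$, and set
$$L=\lceil2\log_2n\rceil+1,\qquad Q=\lceil L^3/a\rceil,\qquad m=\lfloor n/(5Q)\rfloor,\qquad \tau=a/L,\qquad\kappa=a/L^2,$$
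$$\gamma=\frac{\tau^2\alpha^2}{10L},\qquad\lambda=\max\Big\{\mathcal V,\frac1{\kappa^2\gamma m}\Big\},\qquad T_j=2^{j-1}\max\{\sigma,\sqrt\lambda\}\quad(1\le j\le L).$$
If $m=0$ or $\lambda>1$, return $0$. Every step below uses fresh samples.

**Subroutine.** Given labelled features $(x_i,Y_i)_{i\le m}$ and a vector $\vartheta$, the routine $\mathrm{LS}(Y,\vartheta)$ runs
$$v_i=v_{i-1}+\gamma\big[(Y_i-\langle x_i,v_{i-1}\rangle)x_i-\lambda(v_{i-1}+\vartheta)\big],\qquad v_0=0,$$
and returns $\frac1m\sum_{i=1}^mv_i$.

**Step 1: pilot.** Starting from $0$, make $m$ updates
$$\theta\leftarrow\Pi\Big(\theta+m^{-1/2}\arctan\big((y-\langle x,\theta\rangle)/T_1\big)\,x\Big),$$
where $\Pi$ is the projection onto the unit ball. Let $\tilde\theta$ be the average of the $m$ points at which an update was computed. A *pilot residual* is the value of $y-\langle x,\tilde\theta\rangle$ on a fresh sample.

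**Step 2: calibration.** Put $N=\lfloor\sqrt m\rfloor-1$. For each $j\le L$, repeat the following $N$ times: draw a pilot residual $z$, then compute the fraction of $N$ further pilot residuals lying within $4T_j$ of $z$. Let $z_j$ be the candidate with the largest fraction. Let $\hat\omega_j$ be the maximum of that fraction and $\alpha$. Define
$$\psi_j(r)=\frac{T_j}{4\hat\omega_j}\arctan\frac{r-z_j}{T_j}.$$
Given a current estimate $\theta$, a sample $(x,y)$ and an independent pilot residual $r'$, the label of $x$ at scale $j$ is
$$Y^j=\psi_j(y-\langle x,\theta\rangle)-\psi_j(r'),\qquad\text{with }Y^0=0.$$

**Step 3: gated rounds.** Start from $\theta=0$ and repeat $Q$ times:

1. Draw $j$ uniformly from $\{1,\dots,L\}$.
2. If $j=1$, put $S_j=\mathbb R^d$. Otherwise compute the *scout* $w=\mathrm{LS}(Y^j,0)$ and the *gate* $S_j=\{x:|\langle x,w\rangle|>2\tau T_j\}$.
3. Update $\theta\leftarrow\theta+\mathrm{LS}\big(\tfrac12\mathbf 1_{S_j}(x)(Y^j+Y^{j-1}),\ \theta\big)$.
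4. If $\|\theta\|>3/\sqrt\lambda$, reset $\theta$ to $0$.

The output $\hat\theta$ is the final $\theta$. The algorithm reads at most $(1+L+4Q)m\le n$ samples. It stores a constant number of vectors and $O(L)$ scalars.

**Theorem 4.** *Under (A.1)–(A.3), for every $n\ge1$, gated SGD satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|_H^2\le C\,\mathcal V\,\ln^4(en)+C\,\frac{R^2D^2}{\alpha^2n}\ln^{12}(en).$$

The zero estimator has error at most $R^2D^2$. Theorems 3 and 4 therefore determine the minimax risk up to logarithmic factors.

Since $\mathcal V\le\sigma^2d/(\alpha^2n)$, the guarantee contains (2), with no condition on $H$, on the kurtosis of the features or on the symmetry of the noise. It also gives the dimension-free bound
$$\tilde O\Big(\frac{\sigma RD}{\alpha\sqrt n}+\frac{R^2D^2}{\alpha^2n}\Big).$$
Only the inlier noise produces a $1/\sqrt n$ term. For $\sigma=0$, the sample size needed to reach error $\epsilon R^2D^2$ drops from $O(\alpha^{-2}\epsilon^{-2})$ in [2] to $\tilde O(\alpha^{-2}\epsilon^{-1})$.

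## 5 Sketch of proof

Assume that $m\ge1$ and $\lambda\le1$. Write $H_\lambda=H+\lambda I$ and $\|u\|_\lambda^2=u^\top H_\lambda u$. The constants in Lemmas 5–8 do not depend on $a$.

First, calibration makes the mean of each label an increasing function of the prediction error, with slope at most one.

**Lemma 5.** *With probability at least $1-n^{-2}$ over Steps 1 and 2, for all $1\le j\le L$ and all $\theta$,*
$$|Y^j|\le T_j/\alpha,\qquad\mathbb E[Y^j\mid x]=\beta_j+\chi_j(\langle x,\theta^*-\theta\rangle),$$
*where $|\beta_j|\le\kappa\sqrt\lambda$ and*
$$\chi_j(0)=0,\qquad0\le\chi_j'\le1,\qquad c_j:=\chi_j'(0)\ge\tfrac1{600},\qquad|\chi_j''|\le1/T_j.$$

Second, we control the subroutine. The noise of the scout can exceed its signal in mean square. The useful fact is part (iii): this noise is small at each individual feature, so a threshold removes it.

**Lemma 6.** *Let $(x_i,Y_i)$ be i.i.d. with $\|x\|\le1$ and $|Y|\le B$. Put $h(x)=\mathbb E[Y\mid x]$ and $v^\circ=H_\lambda^{-1}(\mathbb E[hx]-\lambda\vartheta)$. Then $\mathrm{LS}(Y,\vartheta)=v^\circ+\bar p+\bar q$, where $\bar p$ is a function of $x_1,\dots,x_m$ and $\bar q$ is centred given them. Moreover:*

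*(i) $\mathbb E\|\bar p\|_\lambda^2\le2\kappa^2(\mathbb E h^2+\lambda\|\vartheta\|^2)$;*

*(ii) $\mathbb E\|\bar q\|_\lambda^2\le\frac2m\min\{\mathbb E Y^2/\lambda,\ B^2d\}$;*

*(iii) $\mathbb P(|\langle z,\bar q\rangle|>t)\le2\exp\big(-t^2/(2\gamma B^2)\big)$ for every fixed $z$ with $\|z\|\le1$.*

From now on we work on the event of Lemma 5. Fix the estimate $\theta$ at the start of a round, and put
$$u=\theta^*-\theta,\qquad e=\langle x,u\rangle,\qquad s^2=\mathbb E e^2,\qquad\Phi=\|u\|_\lambda^2+\lambda.$$
Let $\chi_0=0$, $\beta_0=0$ and $\bar\chi_j=(\chi_j+\chi_{j-1})/2$.

The third step is the central one. The gate must be small enough to suppress the noise, yet contain a noticeable share of the error. A single scale may fail, because clipping is nonlinear and errors of different sizes can cancel in the scout. We telescope a positive semidefinite quadratic form across the scales to show that they cannot all fail.

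**Lemma 7.** *With probabilities and expectations taken over the scout and a fresh feature $x$:*

*(i) $T_j^2\,\mathbb P(x\in S_j)\le C\Phi/\tau^2$ for every $j\ge2$;*

*(ii) if $s^2\ge\Phi/2$, the numbers $P_j=\mathbb E[\mathbf 1_{S_j}(x)\,e\,\bar\chi_j(e)]$ satisfy $\frac1L\sum_{j=1}^LP_j\ge c\Phi/L^2$.*

By (i), the variance of the gated labels is proportional to the current error, as in noiseless least squares. By (ii), they still give progress.

**Lemma 8.** *The value $\Phi^+$ of $\Phi$ after one round satisfies*
$$\mathbb E\Phi^+\le\Big(1-\frac c{L^2}\Big)\Phi+3\lambda+\frac{2n\mathcal V}{mL}.$$

Iterating this inequality gives Theorem 4.

## 6 Conclusion

The leading terms in the bound of [1] can be achieved online for all bounded centred features. Up to logarithms, the minimax risk is $\min\{R^2D^2,\ \mathcal V+R^2D^2/(\alpha^2n)\}$. SGD on a fixed robust loss misses this rate by a power of $n$, and selecting samples according to their features closes the gap.

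Our lower bounds use non-Gaussian features. Gated SGD needs $n,\alpha,\sigma,R,D$ as inputs, and its constants and logarithmic factors are too large to recommend it in practice as it stands. A parameter-free version without these factors remains open.

## A Proofs of the lower bounds

### Proof of Theorem 1

Let $\delta=1/(100\sqrt n)$, $p=\delta/100$ and $\theta^*=(1,0)$. With $\varsigma$ a uniform sign, take
$$x=\begin{cases}(\varsigma,0)&\text{with probability }p,\\(\delta,\varsigma)&\text{with probability }(1-p)/2\quad\text{(type A)},\\(-\delta,0)&\text{with probability }(1-p)/2\quad\text{(type B)}.\end{cases}$$
This distribution is centred, $H$ is diagonal, and $H_{11}\ge p$. Let $b=8\delta$ with probability $7/8$, and $b=0$ otherwise.

By Chebyshev's inequality, the event $\{\max_i|\varepsilon_i|\le\delta\}$ has probability at least $1/2$. We condition on it, which leaves the samples i.i.d.

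Write $\theta_i=(v_i,w_i)$ and $Z_i=v_i-\frac\delta2|w_i|$. Consider a step of size $\gamma$ from a state $(v,w)$, and let $\Delta$ be the increment of $Z$. We have $|\Delta|\le\gamma$ for the rare feature, and $|\Delta|\le\frac32\gamma\delta$ for types A and B.

**Drift when $v>-6$.** For type B the residual is $\xi-\delta(1-v)$, which is positive whenever $b\ne0$. The mean increment is thus at most $-\frac34\gamma\delta$.

For type A the residual is $z-\varsigma w$, where $z=\xi+\delta(1-v)<16\delta$. There are two cases.

- If $|w|\ge16\delta$, the residual is negative for at least one value of $\varsigma$, so $v$ does not increase on average. The mean of $\Delta$ is at most $\gamma\delta/2$.
- If $|w|<16\delta$ and the residual is nonzero, then $|w|$ increases by at least $\gamma-32\delta$. Hence $\Delta\le\gamma\delta/2+16\delta^2$. This bound also holds for a zero residual.

Therefore $\mathbb E\Delta\le-\gamma\delta/10+8\delta^2+p\gamma$ and $\mathbb E\Delta^2\le p\gamma+\frac94\gamma\delta^2$. Since $\exp(\Delta)\le1+\Delta+\Delta^2$,
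$$\mathbb E\exp(\Delta)\le1-\gamma\delta/20+8\delta^2.$$

**Drift when $v\le-6$.** Here $\exp(Z)\le1/400$, and $\mathbb E\exp(\Delta)\le1+2\mathbb E|\Delta|\le1+4\gamma\delta$.

**Conclusion.** In both regions,
$$\mathbb E[\exp(Z_i)\mid\theta_{i-1}]\le(1-\gamma_i\delta/20+8\delta^2)\exp(Z_{i-1})+\gamma_i\delta/20.$$
By induction, $\mathbb E\exp(Z_i)\le(1+8\delta^2)^i$. Jensen's inequality gives $\mathbb E Z_i\le8n\delta^2$.

We always have $|v|\le n$, so $|z|\le\delta(n+10)$. When $|w|>|z|$, a step of type A replaces $w$ by $w-\gamma\,\mathrm{sgn}(w)$. It follows that $|w_i|\le1+\delta(n+10)$, and hence
$$\mathbb E v_i\le8n\delta^2+\tfrac\delta2\big(1+\delta(n+10)\big)<0.01.$$
The first coordinate of $\hat\theta$ thus has conditional mean below $0.01$. The conditional error is at least $p/2$, so the unconditional error is at least $p/4\ge10^{-5}n^{-1/2}$. ∎

### Proof of Proposition 2

Let $\mathbf e_0,\dots,\mathbf e_{2n}$ be the standard basis, $\theta^*=\mathbf e_0$ and $p=n^{-2/3}/2$. With probability $p$, take $x=\pm\mathbf e_0$. Otherwise take $x=\pm\mathbf e_k$, with $k$ uniform in $\{1,\dots,2n\}$. All signs are uniform. Then $H$ is diagonal, $H_{00}=p$, and $H_{kk}\ge1/(4n)$ for $k\ge1$.

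Call a sample *isolated* if it has $k\ge1$ and no other sample has the same $k$. Given the past, sample $i$ has a new index $k\ge1$ with probability at least $1/4$. That index never recurs with probability at least $1/2$.

**(a)** Put $B=\sum_i\mathbb E|\beta_i|$. Since $\mathbb E|\langle\hat\theta,\mathbf e_0\rangle|\le pB$, the error is at least $p/4$ when $B\le n^{2/3}$.

An isolated sample $i$ has residual $\xi_i$ and leaves a squared error $\beta_i^2\psi(\xi_i)^2$ in its coordinate. The prediction error is therefore at least
$$\frac{\mathbb E\psi(\xi)^2}{32n}\sum_i\mathbb E\beta_i^2\ \ge\ \frac{\mathbb E\psi(\xi)^2}{32n^2}B^2.$$
This settles the case $B>n^{2/3}$.

**(b)** Normalise $\ell$ to be $1$-Lipschitz, with slope $1$ on $(r_0,\infty)$. Let $\xi$ be uniform on $\{0,r_0+2\}$. Let $N_0$ count the samples with $x=\pm\mathbf e_0$, and let $N_1$ count the isolated corrupted samples.

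The objective separates over coordinates. The optimality conditions show that coordinate $0$ of $\hat\theta_t$ has modulus at most $tN_0$. They also show that each isolated corrupted sample gives a coordinate of modulus at least $\min\{t,1\}$.

Since $\mathbb E N_1\ge n/16$ and $N_1\le n$, we have $\mathbb P(N_1\ge n/32)\ge1/32$. Markov's inequality gives $\mathbb P(N_0>32n^{1/3})\le1/64$. So with probability at least $1/64$, both $N_1\ge n/32$ and $N_0\le32n^{1/3}$. On this event the error is at least $p/4$ for $t\le n^{-1/3}/64$, and at least $\min\{t,1\}^2/128\ge cn^{-2/3}$ for larger $t$. ∎

### Proof of Theorem 3

Take $R=D=1$. Choose $k\le d$, $p\le1$ and $h\le k^{-1/2}$. With probability $p$, let $x$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$; otherwise let $x=0$. Draw $\theta^*$ uniformly from $\{0,h\}^k$.

Let $1-\epsilon$ be the Hellinger affinity between the laws of $\xi$ and $\xi+h$, and suppose that $np\epsilon/k\le1/2$. The laws of the data at neighbouring vertices then have affinity $A\ge(1-p\epsilon/k)^n\ge1/2$. Any test between two laws of affinity $A$ has average error at least $A^2/4$. As in Assouad's lemma [15], each coordinate is therefore misidentified with probability at least $1/16$. A mistake costs at least $ph^2/(4k)$, so the risk is at least $ph^2/64$.

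**Bias term.** Take $k=h=1$. Let $\mathbb P(\xi=l)=\alpha r^{|l|}$ for $l\in\mathbb Z$, where $r=(1-\alpha)/(1+\alpha)$. The affinity is $2\sqrt r/(1+r)=\sqrt{1-\alpha^2}$, so $\epsilon\le\alpha^2$. The choice $p=\min\{1,1/(2\alpha^2n)\}$ gives risk at least $c\min\{1,1/(\alpha^2n)\}$.

**Variance term.** For $\sigma>0$, put $W=\sigma/\alpha$ and give $\xi$ the density $f(t)=W^{-1}\cos^2(\pi t/2W)$ on $[-W,W]$. Symmetry and unimodality give (A.3). Moreover,
$$\epsilon\le\tfrac12h^2\|(\sqrt f)'\|_2^2=\frac{\pi^2h^2}{8W^2}.$$
Choose $p=1$, $k=\min\{d,\lceil\sqrt n/W\rceil\}$ and $h^2=\min\{1/k,\ W^2k/(4n)\}$. Then $np\epsilon/k\le1/2$ and $h^2\ge\frac14\min\{1,\mathcal V\}$.

The larger of the two bounds proves the theorem. ∎

## B Calibration and least-squares SGD

The condition $\lambda\le1$ implies
$$n\ge m\ge\frac{10L^7}{a^4\alpha^2},\qquad\lambda\ge\frac1n,\qquad\sigma\le\sqrt n,\qquad n^2\sqrt\lambda\le T_L\le2n^{5/2}. \tag{3}$$
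For any square-integrable $h(x)$ and any vector $\vartheta$, we also have
$$\big\|H_\lambda^{-1}(\mathbb E[hx]+\lambda\vartheta)\big\|_\lambda^2\le\mathbb E h^2+\lambda\|\vartheta\|^2. \tag{4}$$
Indeed, the vector $v$ on the left satisfies $\|v\|_\lambda^2=\mathbb E[h\langle x,v\rangle]+\lambda\langle\vartheta,v\rangle$, and Cauchy–Schwarz applies.

### Proof of Lemma 5

**The pilot.** Let $\theta_i$ be the pilot iterates, and $e_i=\langle x_i,\theta^*-\theta_{i-1}\rangle$. Expanding $\|\theta_i-\theta^*\|^2$ and summing gives
$$\sum_{i=1}^me_i\arctan\frac{\xi_i+e_i}{T_1}\le2\sqrt m.$$
Put $G(t)=\mathbb E[\arctan((\xi+t)/T_1)-\arctan(\xi/T_1)]$. Since the features are centred, the $i$-th summand has the same mean as $e_iG(e_i)$ given the past. The summands are bounded by $\pi$. By Azuma's inequality, these conditional means sum to at most $C\sqrt{mL}$, with probability at least $1-n^{-3}$.

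The function $G$ is increasing, and (A.3) gives $G'\ge\alpha/(5T_1)$ on $[-T_1,T_1]$. Hence $F(t)=\int_0^tG$ is convex, and
$$tG(t)\ge F(t)\ge\tfrac\alpha{10}\min\{|t|,t^2/T_1\}.$$
Let $\tilde e=\langle x,\theta^*-\tilde\theta\rangle$ for a fresh $x$. Jensen's inequality yields, for small $a$,
$$\mathbb E\min\{|\tilde e|,\tilde e^2/T_1\}\le\frac C\alpha\sqrt{\frac Lm}\le\frac1{\sqrt{\gamma m}}\le\kappa\sqrt\lambda. \tag{5}$$
In particular, $\mathbb P(|\tilde e|>T_1)\le\kappa\le1/100$. We condition on a pilot satisfying (5).

**The centres.** Fix $j$ and write $T=T_j$. Let $\omega=\max_z\mathbb P(|\xi-z|\le T)\ge\alpha$, and let $z^*$ attain the maximum. A pilot residual has the law of $\xi+\tilde e$, with independent summands. Thus
$$\Omega(z):=\mathbb P(|\xi+\tilde e-z|\le4T)\le4\omega\qquad\text{for all }z.$$
A candidate falls within $2T$ of $z^*$ with probability at least $0.99\omega$, and every such candidate has $\Omega\ge0.99\omega$.

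By (3), $N\omega\ge L/a$. Bernstein's inequality and a union bound then give the following with probability at least $1-n^{-3}$. At every scale some candidate lies within $2T$ of $z^*$, and every computed fraction is within $\omega/10$ of its mean. On this event,
$$0.89\,\omega\le\hat\omega_j\le4.1\,\omega,\qquad\mathbb P(|\xi-z_j|\le5T)\ge\Omega(z_j)-\frac{4\omega}{100}\ge0.75\,\omega.$$

**The labels.** Clearly $|Y^j|\le\pi T/(4\alpha)\le T/\alpha$. Define $\chi_j(t)=\mathbb E[\psi_j(\xi+t)-\psi_j(\xi)]$ and $\beta_j=-\mathbb E\chi_j(\tilde e)$. This gives the stated conditional mean, and
$$\chi_j'(t)=\frac1{4\hat\omega_j}\,\mathbb E\,\frac1{1+((\xi+t-z_j)/T)^2}.$$
Cutting the line into intervals of length $2T$ bounds the expectation by
$$\omega\Big(1+2\sum_{k\ge1}\frac1{1+(2k-1)^2}\Big)\le2.5\,\omega.$$
Hence $0\le\chi_j'\le1$. At $t=0$ the expectation is at least $0.75\omega/26$, so $c_j\ge1/600$. Since $|\arctan''|\le\arctan'$, we have $|\chi_j''|\le1/T$. These bounds imply
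$$|\chi_j(t)-c_jt|\le\min\{|t|,\ t^2/(2T_j)\}. \tag{6}$$
Finally $\mathbb E\tilde e=0$, so (5) and (6) give $|\beta_j|\le\kappa\sqrt\lambda$. ∎

### Proof of Lemma 6

Put $\Gamma_i=x_ix_i^\top+\lambda I$, $M_i=I-\gamma\Gamma_i$ and $\zeta_i=Y_i-h(x_i)$. Since $\gamma\le1/4$, we have $0\preceq M_i\preceq(1-\gamma\lambda)I$. By linearity, $v_i=v^\circ+p_i+q_i$, where $p_0=-v^\circ$, $q_0=0$ and
$$p_i=M_ip_{i-1}+\gamma U_i,\qquad q_i=M_iq_{i-1}+\gamma\zeta_ix_i.$$
Here $U_i=(h(x_i)-\langle x_i,v^\circ\rangle)x_i-\lambda(v^\circ+\vartheta)$ is centred. Let $\bar p$ and $\bar q$ be the averages over $1\le i\le m$. Then $\bar p$ depends only on the features, and $\bar q$ is centred given them.

**Averaging.** Both sequences satisfy $\mathbb E[w_i\mid\text{past}]=Aw_{i-1}$, with $A=I-\gamma H_\lambda$. The matrices $H_\lambda A^l$ are positive semidefinite, and their sum over $l\ge0$ is $I/\gamma$. Hence
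$$\mathbb E\|\bar w\|_\lambda^2\le\frac2{m^2}\sum_{i=1}^m\sum_{l\ge0}\mathbb E\,w_i^\top H_\lambda A^lw_i\le\frac2{\gamma m}\max_i\mathbb E\|w_i\|^2. \tag{7}$$

**The sequence $p_i$.** Let $V=\mathbb E h^2+\lambda\|\vartheta\|^2$. The vector $v^\circ$ minimises $\mathbb E(h-\langle x,v\rangle)^2+\lambda\|v+\vartheta\|^2$, whose value at $0$ is $V$. Thus $\mathbb E\|U_i\|^2\le\mathbb E(h-\langle x,v^\circ\rangle)^2\le V$. By (4), $\|p_0\|^2\le V/\lambda$. Using $\Gamma_i^2\preceq2\Gamma_i$,
$$\begin{aligned}\mathbb E\|p_i\|^2&\le\mathbb E\|p_{i-1}\|^2-(2\gamma-4\gamma^2)\,\mathbb E\|p_{i-1}\|_\lambda^2+2\gamma^2V\\&\le(1-\gamma\lambda)\,\mathbb E\|p_{i-1}\|^2+2\gamma^2V.\end{aligned}$$
By induction, $\mathbb E\|p_i\|^2\le V/\lambda$. Now (7) and $1/(\gamma\lambda m)\le\kappa^2$ give (i).

**The sequence $q_i$.** The inequality $\mathbb E\|q_i\|^2\le(1-\gamma\lambda)\mathbb E\|q_{i-1}\|^2+\gamma^2\mathbb E Y^2$ gives $\mathbb E\|q_i\|^2\le\gamma\,\mathbb E Y^2/\lambda$.

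Next fix $i$ and $z$ with $\|z\|\le1$. Put $z_i=z$ and $z_{k-1}=M_kz_k$. Then
$$\langle z,q_i\rangle=\gamma\sum_{k\le i}\zeta_k\langle x_k,z_k\rangle.$$
Since $M_k^2\preceq M_k$, we have $\|z_{k-1}\|^2\le\|z_k\|^2-\gamma\langle x_k,z_k\rangle^2$. Summing gives $\gamma^2\sum_k\langle x_k,z_k\rangle^2\le\gamma$, for every realisation of the features.

Given the features, the $\zeta_k$ are independent and centred, with ranges of length at most $2B$. Hoeffding's lemma yields
$$\mathbb E\exp(t\langle z,q_i\rangle)\le\exp(\gamma B^2t^2/2)\qquad\text{for all }t\in\mathbb R.$$
By convexity the same bound holds for $\bar q$, which proves (iii). It also implies $\mathbb E\langle z,q_i\rangle^2\le\gamma B^2$, so $\mathbb E\|q_i\|^2\le\gamma B^2d$. Inserting both bounds on $\mathbb E\|q_i\|^2$ into (7) proves (ii). ∎

## C Proof of the convergence guarantee

### Proof of Lemma 7

For functions of $x$, write $(f,g)=\mathbb E[fg]$. Define
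$$(Kf)(x)=\big\langle x,H_\lambda^{-1}\mathbb E[fx]\big\rangle.$$
The operator $K$ is symmetric and positive semidefinite. By (4), it is a contraction of $L^2$. Put $g_j=K[\chi_j(e)]$, so that $\mathbb E g_j^2\le s^2$.

**The scout.** Let $j\ge2$. Since $\mathbb E x=0$, the constant $\beta_j$ does not contribute to $v^\circ$. Lemma 6, with $B=T_j/\alpha$, gives
$$\langle x,w\rangle=g_j(x)+\langle x,\bar p\rangle+\langle x,\bar q\rangle,\qquad\mathbb E\langle x,\bar p\rangle^2\le4\kappa^2\Phi. \tag{8}$$
It also shows that the event $\mathcal B=\{|\langle x,\bar q\rangle|>\tau T_j\}$ satisfies
$$\mathbb P(\mathcal B\mid x)\le2\exp(-5L)\le n^{-10}. \tag{9}$$

**Part (i).** Outside $\mathcal B$, the condition $x\in S_j$ implies $|g_j+\langle x,\bar p\rangle|>\tau T_j$. By Markov's inequality, (8), (9) and (3),
$$T_j^2\,\mathbb P(x\in S_j)\le\frac{2s^2+8\kappa^2\Phi}{\tau^2}+4n^{-5}\le\frac{C\Phi}{\tau^2}.$$

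**Part (ii): telescoping.** Put $f_0=0$, $f_j=\chi_j(e)/c_j$ and $\phi_j=f_j-f_{j-1}$. Each $\chi_j(e)$ lies between $0$ and $e$, so
$$\phi_j^2\le C\bar\chi_j(e)^2\le Ce\,\bar\chi_j(e)\le Ce^2. \tag{10}$$
For $j\ge2$ the linear parts of $f_j$ and $f_{j-1}$ cancel, and (6) gives
$$|\phi_j|\le Ce^2/T_j. \tag{11}$$

The reset rule and (3) ensure that $|e|\le4/\sqrt\lambda\le4T_L/n$. Since $n\ge a^{-4}$, inequality (6) gives $ef_L\ge e^2/2$. By Cauchy–Schwarz and the hypothesis $s^2\ge\Phi/2$,
$$(f_L,Kf_L)=\mathbb E[f_Lx]^\top H_\lambda^{-1}\mathbb E[f_Lx]\ge\frac{(f_L,e)^2}{\|u\|_\lambda^2}\ge\frac\Phi{16}.$$
Positivity of $K$ gives $(f_j,Kf_j)-(f_{j-1},Kf_{j-1})\le2(\phi_j,Kf_j)$. Summing over $j$, and using $Kf_j=g_j/c_j$, we obtain
$$\sum_{j=1}^L\mathbb E|\phi_jg_j|\ge c\Phi. \tag{12}$$

**Part (ii): restricting to the gates.** By (10) and Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_{S_j}|\phi_jg_j|\big]\le C\sqrt{P_j\Phi}.$$
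The complement of $S_1$ is empty. For $j\ge2$, if $x\notin S_j$ and $\mathcal B$ does not occur, then $|g_j|\le3\tau T_j+|\langle x,\bar p\rangle|$. Using (8)–(11),
$$\begin{aligned}\mathbb E\big[\mathbf 1_{S_j^c}|\phi_jg_j|\big]&\le3\tau T_j\,\mathbb E|\phi_j|+\mathbb E|\phi_j\langle x,\bar p\rangle|+n^{-10}\,\mathbb E|\phi_jg_j|\\&\le C(\tau+\kappa+n^{-10})\Phi\ \le\ C\tau\Phi.\end{aligned}$$
These terms sum to at most $Ca\Phi$, which is less than half the right side of (12) for small $a$. Hence $\sum_j\sqrt{P_j}\ge c\sqrt\Phi$. By Cauchy–Schwarz, $\frac1L\sum_jP_j\ge c\Phi/L^2$. ∎

### Proof of Lemma 8

A reset never increases $\Phi$. Indeed, $\|\theta\|>3/\sqrt\lambda$ implies $\|\theta^*-\theta\|_\lambda^2\ge4$, whereas $\|\theta^*\|_\lambda^2\le2$. We may therefore ignore it.

Condition on $j$ and $S_j$. The gated label has conditional mean
$$h=\mathbf 1_{S_j}\big(\bar\chi_j(e)+\bar\beta\big),\qquad\bar\beta=\tfrac12(\beta_j+\beta_{j-1}),\qquad|\bar\beta|\le\kappa\sqrt\lambda.$$
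Apply Lemma 6 with $\vartheta=\theta$. The new error vector is $u^+=u-v^\circ-\bar p-\bar q$, and
$$\mathbb E\|u^+\|_\lambda^2=\mathbb E\|u-v^\circ-\bar p\|_\lambda^2+\mathbb E\|\bar q\|_\lambda^2.$$

**Progress.** We have $u-v^\circ=H_\lambda^{-1}(\mathbb E[(e-h)x]+\lambda\theta^*)$. For $t$ between $0$ and $e$, we have $(e-t)^2\le e^2-et$. Thus (4) gives
$$\|u-v^\circ\|_\lambda^2\le\mathbb E(e-h)^2+\lambda\le s^2-\mathbb E\big[\mathbf 1_{S_j}e\,\bar\chi_j(e)\big]+3\kappa\Phi+\lambda.$$
In particular, this quantity is at most $C\Phi$. Also $\mathbb E h^2+\lambda\|\theta\|^2\le4\Phi$, so Lemma 6(i) gives $\mathbb E\|\bar p\|_\lambda^2\le8\kappa^2\Phi$. Expanding the square and averaging over the scout,
$$\mathbb E\|u-v^\circ-\bar p\|_\lambda^2\le s^2-P_j+C\kappa\Phi+\lambda.$$

**Noise.** For $j\ge2$, Lemmas 6(ii) and 7(i) give
$$\mathbb E\|\bar q\|_\lambda^2\le\frac{2T_j^2\,\mathbb P(x\in S_j)}{\alpha^2\lambda m}\le\frac{C\Phi}{\tau^2\alpha^2\lambda m}\le C\kappa^2\Phi.$$
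For $j=1$, the inequality $\lambda\ge\mathcal V$ implies $\sigma^2\min\{d,1/\lambda\}\le\alpha^2n\mathcal V$. Hence
$$\mathbb E\|\bar q\|_\lambda^2\le\frac{2\max\{\sigma^2,\lambda\}}{\alpha^2m}\min\Big\{d,\frac1\lambda\Big\}\le\frac{2n\mathcal V}m+\lambda.$$

**Averaging over the scale.** Combining these bounds,
$$\mathbb E\Phi^+\le s^2-\frac1L\sum_jP_j+C\kappa\Phi+3\lambda+\frac{2n\mathcal V}{mL}.$$
If $s^2<\Phi/2$, the first two terms total at most $\Phi/2$, because $P_j\ge0$. Otherwise Lemma 7(ii) bounds them by $(1-c/L^2)\Phi$. Since $\kappa=a/L^2$, the term $C\kappa\Phi$ is absorbed for small $a$. ∎

### Proof of Theorem 4

Fix $a$ small enough for the preceding lemmas, and no larger than the constant $c$ of Lemma 8. Constants may now depend on this universal choice.

If $m=0$ or $\lambda>1$, the claimed bound is at least $1$ for large $C$, and the output $0$ has error at most $1$.

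Otherwise $n/m\le CL^3$ and $\lambda\le\mathcal V+CL^{10}/(\alpha^2n)$. Initially $\Phi\le3$. Given the event of Lemma 5, applying Lemma 8 to the $Q$ rounds yields
$$\mathbb E\|\hat\theta-\theta^*\|_H^2\le3\exp(-L)+CL^2\Big(\lambda+\frac{n\mathcal V}{mL}\Big)\le CL^4\mathcal V+\frac{CL^{12}}{\alpha^2n}.$$
Off that event, the reset rule still ensures $\|\hat\theta-\theta^*\|_H^2\le16/\lambda\le16n$. This case has probability at most $n^{-2}$, so it adds at most $16/n$. Restoring the scales $R$ and $D$ completes the proof. ∎
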